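# Optimal Punishment Lengths for Social Norms in Patient Communities

Claude

*Autonomous unpublished manuscript*

*Abstract*—*We study the social norms of Zhang, Park, and van der Schaar in which a reputation starts at its highest value L, rises by one after a good report, and falls by M after a bad one. Reports are wrong with a fixed probability ε ∈ (0, 1/2). We ask what these norms can achieve, with L, M, and the social strategy all optimized, as the discount factor β tends to 1 and the turnover rate α tends to 0. We prove that optimal welfare tends to the first best if and only if 1/ε is an integer or α/(1−β)² tends to infinity. When α/(1−β)² tends to 0, ε ≤ 1/4, and the cost-to-benefit ratio is at most 1−2ε, we find the limit of optimal welfare exactly. In this case the optimal punishment length is (1−ε)/ε rounded up or down, and the loss is a sawtooth function of ε. Within this family of norms, more accurate reports can therefore lower optimal welfare, and faster turnover can raise it to the first best in the limit.*

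## I. Introduction

Members of a large online community seldom meet twice, so a member who refuses to help must be punished by third parties. A social norm arranges this by attaching a reputation to each member and prescribing who should serve whom [2][3]. When reports contain errors, compliant members are also punished, and the severity of punishment becomes a design variable.

Zhang, Park, and van der Schaar [1] formulate this design problem for a gift-giving game with turnover. Their analytical results concern maximum punishment, where one bad report resets a reputation to zero. They also propose a family modeled on insurance and credit ratings, where a bad report lowers the reputation by a *punishment length* $M$. They optimize this family numerically with four reputations. We ask whether it can remove the cost of report errors when agents are patient and the number of reputations is unrestricted, and which $M$ should then be used.

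Earlier work gives reasons to expect either answer. Dellarocas [4] shows that noisy feedback about a single seller causes a loss that patience does not remove. For communities with binary ratings, Xiao and van der Schaar [5] find a persistent loss under stationary recommendations and achieve efficiency with nonstationary ones. Clark, Fudenberg, and Wolitzky [6] study records that count defections, mainly in the limit of long lifetimes and vanishing noise. In two-player favor exchange, the chip strategies of Möbius approximate efficiency with a bounded counter, as shown by Olszewski and Safronov [7]. In repeated moral hazard, approximate efficiency comes from comparing an agent's accumulated failures with their expected number [8][9]. Our two efficient constructions borrow these last two ideas. Pei [10] distinguishes longevity from patience in a different setting, where agents can erase records. To our knowledge, no earlier work determines the value of the variable-punishment design problem of [1] at a fixed error probability.

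Our results concern the limit $\alpha\to0$, $\beta\to1$ and are as follows.

- *Efficiency.* For every benefit $b$ and cost $c$ with $b>c>0$, and every $\varepsilon\in(0,1/2)$, optimal welfare approaches the first best exactly when $1/\varepsilon$ is an integer or $\alpha/(1-\beta)^2\to\infty$. In the first case, reputations can be made driftless. In the second, a very long punishment lets one reputation record both elapsed time and the number of bad reports.

- *Exact loss.* If $\alpha=o((1-\beta)^2)$, $\varepsilon\le1/4$, and $c/b\le1-2\varepsilon$, we give a formula for the limiting loss. It is $O(\varepsilon^2)$, whereas maximum punishment loses at least a constant multiple of $\varepsilon$.

- *Optimal punishment length.* Under the same conditions, every asymptotically optimal sequence of norms eventually uses $M=\lfloor(1-\varepsilon)/\varepsilon\rfloor$ or $M=\lceil(1-\varepsilon)/\varepsilon\rceil$.

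All our social strategies are deterministic and stationary, as in [1]. Sections II and III set up the model and the design problem. Section IV presents the results, Section V illustrates them, and Section VI concludes. The longer proofs are in the appendices.

## II. Model

### A. Repeated Matching Game

We use the model of [1, Sections II and V.A]. In each period, every agent in a continuum is matched uniformly at random once as a client and once as a server. A server either fulfills the request ($F$), paying $c>0$ and giving the client $b>c$, or declines it ($D$), giving both zero. The server's action is misreported with probability $\varepsilon\in(0,1/2)$.

After each period a fraction $\alpha\in[0,1)$ of the agents is replaced. With discount factor $\beta<1$, an agent puts weight $\delta=\beta(1-\alpha)$ on the next period.

### B. Social Norms

A social norm is a triple $(L,M,\sigma)$ with integers $1\le M\le L$. Reputations lie in $\{0,\dots,L\}$, and newcomers receive $L$. The social strategy $\sigma(\theta,\tilde\theta)\in\{F,D\}$ prescribes the action of a $\theta$-server toward a $\tilde\theta$-client. A report is *good* if it agrees with $\sigma$ and *bad* otherwise. In these two cases the server's reputation becomes, respectively,

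$$\theta^+=\min\{\theta+1,L\},\qquad \theta^-=\max\{\theta-M,0\}.$$

Throughout, we write

$$n=M+1,\qquad s=1-\alpha,\qquad \lambda=\frac{\varepsilon}{1-\varepsilon},\qquad C=\frac{c}{1-2\varepsilon}.$$

A *patient sequence* is any sequence of pairs $(\alpha,\beta)\to(0,1)$, where $\alpha=0$ is allowed. Unless we say otherwise, $b,c,\varepsilon$ are fixed and constants in $O(\cdot)$ depend only on them.

## III. Problem Formulation

### A. Stationary Distribution of Reputations

The reputation $X_t$ of a compliant agent is a Markov chain that moves to $\theta^+$ with probability $1-\varepsilon$ and to $\theta^-$ with probability $\varepsilon$. Let $P$ be its transition matrix, $\pi$ its invariant distribution, and $T_\theta$ its hitting time of $\theta$. The stationary distribution in the community is

$$\eta=\sum_{t\ge0}\alpha s^tP^t(L,\cdot)\quad\text{if }\alpha>0,\qquad \eta=\pi\quad\text{if }\alpha=0. \tag{1}$$

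Away from the boundaries, the drift is $1-n\varepsilon=(1-\varepsilon)(1-\lambda M)$. If $\lambda M<1$, put $p_M=1-\lambda M$. If $\lambda M>1$, put $q_M=1-z$, where $z\in(0,1)$ solves

$$\lambda(z+z^2+\dots+z^M)=1. \tag{2}$$

The number $q_M$ is strictly increasing in $M$ and is less than $\varepsilon$. Define $u_0=1$ and $u_k=\lambda\sum_{j=1}^Mu_{k-j}$ for $k\ge1$. All sequences are taken to be zero at negative indices.

**Lemma 1.** (i) If $\lambda M<1$, then $\pi(L)\ge p_M$, and $\pi(L-k)\to p_Mu_k$ as $L\to\infty$.

(ii) If $\lambda M=1$, then $\lambda\le u_k\le1$ for $k\ge0$, and $\pi(\theta)\le1/(\lambda L)$ for all $\theta$.

(iii) If $\lambda M>1$, then $\pi(0)\ge q_M$, and $\pi(\theta)\to q_Mz^\theta$ as $L\to\infty$. Also, $E_\theta T_0=O(1+\theta/M)$.

(iv) Let $\theta^*=L$ if $\lambda M<1$ and $\theta^*=0$ if $\lambda M>1$. For $\gamma\in[0,1)$, the total variation distance between $(1-\gamma)\sum_t\gamma^tP^t(\theta^*,\cdot)$ and $\pi$ is $O(1-\gamma)$, uniformly in $L$ and $M$.

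*Proof*: Balancing the flows between $\{0,\dots,\theta\}$ and its complement gives $\pi(\theta)=\lambda\sum_{j=1}^M\pi(\theta+j)$ for $\theta<L$, with $\pi=0$ above $L$. Hence $\pi(L-k)=u_k/(u_0+\dots+u_L)$. Part (i) follows from $\sum_ku_k=1/p_M$, and (ii) follows by induction on $k$.

In (iii), $z^ku_k$ is the renewal sequence of the distribution $(\lambda z^j)_{j=1}^M$. It has a positive limit by the renewal theorem [11, Ch. XIII], which gives the limit of $\pi$. The chain with no upper boundary has invariant distribution $q_Mz^\theta$ and dominates $X_t$. Thus $\pi(0)\ge q_M$, and the mean of $\pi$ is at most $1/q_M=O(1)$. Wald's identity gives $E_\theta T_0\le(\theta+M)/(n\varepsilon-1)$, and $M/(n\varepsilon-1)$ is bounded over the integers $n>1/\varepsilon$.

For (iv), drive two chains, started from $\theta^*$ and from $\pi$, by the same reports. The updates preserve order, so the chains have merged by the time the second reaches $\theta^*$. Therefore $\sum_t\|P^t(\theta^*,\cdot)-\pi\|\le E_\pi T_{\theta^*}$. If $\lambda M>1$, this is $O(1)$ by the preceding paragraph. For the finitely many $M$ with $\lambda M<1$, use $E_{L-k}T_L\le k/(1-n\varepsilon)$ and $\sum_kku_k<\infty$. ∎

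### B. Sustainable Social Norms

Let $x(\theta)$ be the probability that a $\theta$-server declines, and $y(\theta)$ the probability that a $\theta$-client is declined, when partners are drawn from $\eta$. The period payoff, the fraction of declined requests, and social welfare are

$$v(\theta)=b-c+cx(\theta)-by(\theta),\qquad \ell=\eta\cdot x=\eta\cdot y,\qquad U=\eta\cdot v=(b-c)(1-\ell).$$

We call $\ell$ the *loss*. The long-term payoff solves $V=v+\delta PV$. Put

$$d(\theta)=V(\theta^+)-V(\theta),\qquad \Delta(\theta)=V(\theta^+)-V(\theta^-)=\sum_{j=0}^Md(\theta-j).$$

A reputation $\theta$ is *idle* if $\sigma(\theta,\tilde\theta)=D$ for every $\tilde\theta$. The incentive constraints of [1, eq. (31)] take the following form.

*Definition 1 (Sustainability)* A norm is *sustainable* if

$$\delta\Delta(\theta)\ge C\ \text{ for all non-idle }\theta,\qquad \delta\Delta(\theta)\ge-C\ \text{ for all idle }\theta. \tag{3}$$

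The equation for $V$ can be written as

$$(1-\delta)V(\theta)=v(\theta)+\delta[d(\theta)-\varepsilon\Delta(\theta)]. \tag{4}$$

At the two boundaries it gives

$$v(L)-(1-\delta)V(L)=\delta\varepsilon\Delta(L),\qquad (1-\delta)V(0)-v(0)=\delta(1-\varepsilon)\Delta(0). \tag{5}$$

For $M\le\theta<L$ the two updates commute, so $\Delta(\theta)=v(\theta+1)-v(\theta-M)+\delta(P\Delta)(\theta)$. If $N\ge M$ and $\tau$ is the exit time from $\{N,\dots,L-1\}$, iteration yields

$$\Delta(\theta)=E_\theta\Big[\sum_{t<\tau}\delta^t\big(v(X_t+1)-v(X_t-M)\big)+\delta^\tau\Delta(X_\tau)\Big]. \tag{6}$$

**Lemma 2.** Fix a norm with $L>M$. As $(\alpha,\beta)\to(0,1)$, we have $\eta\to\pi$, and $v,U,d,\Delta$ converge. Their limits, denoted by the same letters, satisfy

$$d(\theta)=f(\theta)+\lambda\sum_{j=1}^Md(\theta-j),\qquad f(\theta):=\frac{U-v(\theta)}{1-\varepsilon},\qquad \Delta(L)=\frac{v(L)-U}{\varepsilon}. \tag{7}$$

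Suppose that for some $N\in\{M,\dots,L\}$ the limits also satisfy

(a) $\Delta(\theta)>C$ for $N-M\le\theta<N$;

(b) $v(\theta+1)\ge v(\theta-M)$ for $N\le\theta<L$;

(c) $\Delta(L)+v(L)-v(L-1-M)>C$.

Then $\Delta(\theta)>C$ for $N\le\theta<L$.

*Proof*: Since $P$ is finite and irreducible, $\eta\to\pi$, and $(1-\delta)V(\theta)$ tends to the limit of $U$ for every $\theta$. Induction on $\theta$ in (4) shows that $d(\theta)$ converges and gives (7). Thus (6) holds for the limits with $\delta=1$, and its summands are nonnegative by (b). The chain exits either into the range covered by (a), or from $L-1$ to $L$. In the latter case, the last summand and the terminal term together exceed $C$ by (c). ∎

We call a norm *strict in the limit* if these limits satisfy (3) with $\delta=1$ and strict inequalities. Such a norm is eventually sustainable along every patient sequence.

### C. Social Norm Design Problem

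Let $U^*=(b-c)(1-\ell^*)$ be the supremum of $U$ over all sustainable $(L,M,\sigma)$. This is the value of problem (31) in [1]. The supremum is taken before any limit, so $L$ and $M$ may grow arbitrarily fast along a patient sequence.

## IV. Analysis of Optimal Social Norms

### A. Lower Bounds on the Loss

By (5), a non-idle top reputation must be rewarded, and a non-idle bottom reputation must be punished. Both require declined requests, and drift puts a positive mass of agents at one of these reputations. The resulting losses are described by two strictly increasing functions,

$$\Lambda_\uparrow(p)=\frac{\varepsilon C\,p}{c+(b-c)p},\qquad \Lambda_\downarrow(q)=\frac{(1-\varepsilon)C\,q}{b-(b-c)q}. \tag{8}$$

Under downward drift, the designer can also make $L$ so large that agents leave before reaching the bottom. Parts (ii) and (iii) below cover this possibility.

**Proposition 1.** Consider sustainable norms along a patient sequence, and fix a positive integer $M_0$.

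(i) If $M\le M_0<1/\lambda$ throughout, then $\liminf\ell\ge\min\{\Lambda_\uparrow(p_{M_0}),\,p_{M_0}\}$.

(ii) If $M\ge M_0>1/\lambda$ throughout and $\alpha/(1-\beta)^2\to0$, then $\liminf\ell\ge\min\{\Lambda_\downarrow(q_{M_0}),\,q_{M_0},\,(1-\varepsilon)/2\}$.

(iii) If $M>1/\lambda$ throughout and $\alpha/(1-\beta)^2$ is bounded, then $\liminf\ell>0$.

*Proof*: See Appendix A. ∎

### B. Constructions

**Proposition 2.** In each of the following cases, there are norms with the stated punishment length that are strict in the limit and whose limiting loss is arbitrarily close to the stated value.

(i) If $1/\varepsilon$ is an integer: length $M=1/\lambda$ and loss $0$.

(ii) If $1/\varepsilon$ is not an integer, $\varepsilon<1/4$, and $C\le b$: length $M=\lfloor1/\lambda\rfloor$ and loss $\Lambda_\uparrow(p_M)$.

(iii) Under the assumptions of (ii): length $M=\lceil1/\lambda\rceil$ and loss $\Lambda_\downarrow(q_M)$.

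*Proof*: See Appendix B. ∎

When $M$ far exceeds a typical lifetime, a reputation carries more information. An agent with $j$ bad reports, the first of them $t\le n$ periods ago, holds reputation $L-jn+t$. Both $j$ and $t$ can be read from this number, so the strategy can use the driftless score $j-\varepsilon t$ for any $\varepsilon$.

Scores in the population spread over a range of order $\alpha^{-1/2}$, and incentives require payoffs to fall by order $1-\delta$ per unit of score. The next result shows that this is affordable when $(1-\delta)/\sqrt\alpha$ is small.

**Proposition 3.** Along a patient sequence with $\alpha/(1-\beta)^2\to\infty$,

$$\ell^*=O\Big(\big((1-\delta)^2/\alpha\big)^{1/3}\Big)\to0 .$$

*Proof*: See Appendix C. ∎

### C. Optimal Value and Optimal Punishment Length

We can now state the two main results.

**Proposition 4.** Let $b>c>0$ and $0<\varepsilon<1/2$. Along a patient sequence, $U^*\to b-c$ if and only if $1/\varepsilon$ is an integer or $\alpha/(1-\beta)^2\to\infty$.

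*Proof*: Sufficiency follows from Propositions 2(i) and 3. Suppose that both conditions fail but some sustainable norms have $\ell\to0$. Pass to a subsequence on which $\alpha/(1-\beta)^2$ is bounded. Since $1/\lambda=1/\varepsilon-1$ is not an integer, on a further subsequence either $M<1/\lambda$ throughout or $M>1/\lambda$ throughout. This contradicts Proposition 1(i) or 1(iii). ∎

**Proposition 5.** Let $0<\varepsilon\le1/4$ and $c/b\le1-2\varepsilon$. Along a patient sequence with $\alpha/(1-\beta)^2\to0$, we have $U^*\to(b-c)(1-\Lambda)$, where

$$\Lambda=\begin{cases}0&\text{if }1/\varepsilon\text{ is an integer},\\[2pt] \min\big\{\Lambda_\uparrow(p_{\lfloor1/\lambda\rfloor}),\ \Lambda_\downarrow(q_{\lceil1/\lambda\rceil})\big\}&\text{otherwise.}\end{cases} \tag{9}$$

Any sustainable norms with $U^*-U\to0$ eventually have $M=1/\lambda$ in the first case. In the second case, they eventually have a length $M\in\{\lfloor1/\lambda\rfloor,\lceil1/\lambda\rceil\}$ that attains the minimum.

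*Proof*: Proposition 2 gives $\limsup\ell^*\le\Lambda$. The assumptions imply $\varepsilon C\le c$ and $C\le b$. Hence $\Lambda_\uparrow(p)\le p$, and $\Lambda_\downarrow(q)\le q\le(1-\varepsilon)/2$ for $q\le\varepsilon$. The bounds in Proposition 1(i) and (ii) therefore equal $\Lambda_\uparrow(p_{M_0})$ and $\Lambda_\downarrow(q_{M_0})$. They are positive, and each increases strictly as $M_0$ moves away from $1/\lambda$. Applying them along subsequences gives $\liminf\ell^*\ge\Lambda$ and excludes all other lengths. ∎

The condition $c/b\le1-2\varepsilon$ is the patient limit of the sufficient condition for cooperation in [1, Proposition 1(iii)].

**Corollary 1.** Assume the conditions of Proposition 5.

(i) Let $\omega$ be the fractional part of $1/\varepsilon$. For fixed $b,c$, as $\varepsilon\to0$,

$$\Lambda=\varepsilon^2\min\Big\{\omega,\ \frac{2c}{b}(1-\omega)\Big\}\,(1+O(\varepsilon)).$$

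(ii) Sustainable norms with maximum punishment, $M=L$, have $\liminf\ell\ge\Lambda_\downarrow(\varepsilon)>\varepsilon c/b$.

*Proof*: (i) Suppose $\omega>0$. We have $p_{\lfloor1/\lambda\rfloor}=\lambda\omega$. For $M=\lceil1/\lambda\rceil$, (2) gives $\sum_{j=1}^M(1-z^j)=1-\omega$. By concavity, $1-z^j\ge(j/M)(1-z^M)$, so

$$z^M>\frac{M-1}{M+1}. \tag{10}$$

Since $jq_Mz^M\le1-z^j\le jq_M$, we get $q_M=2\varepsilon^2(1-\omega)(1+O(\varepsilon))$. Now substitute into (8).

(ii) All copies of the chain merge at the first bad report, so $(1-\delta)V(0)=U+o(1)$. Also $\eta(0)\to\varepsilon$. If $0$ is idle, then $\ell\ge\eta(0)$, and $\varepsilon\ge\Lambda_\downarrow(\varepsilon)$. Otherwise, (5) and $y(0)\le\ell/\eta(0)$ give $b\ell/\varepsilon-(b-c)\ell\ge(1-\varepsilon)C-o(1)$. ∎

## V. Illustrative Example

Table 1 evaluates (9) at $b=10$ and $c=1$, the values used in [1].

TABLE 1. Limiting fraction of declined requests when $\alpha=o((1-\beta)^2)$.

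| $\varepsilon$ | Optimal $M$ | Optimal loss $\Lambda$ | Lower bound under maximum punishment |
|---|---|---|---|
| 1/5 | 4 | 0 | 3.25% |
| 0.199 | 4 | 0.20% | 3.23% |
| 0.19 | 5 | 0.72% | 2.99% |
| 0.18 | 5 | 0.41% | 2.75% |
| 1/6 | 5 | 0 | 2.45% |

**Impact of Report Errors**: Reducing $\varepsilon$ from $0.2$ to $0.19$ strictly lowers optimal welfare, even after the whole norm is redesigned. An operator able to flip reports at random would gain by restoring the larger error probability.

**Impact of Turnover**: Let $\varepsilon=0.19$ and $\alpha=(1-\beta)^k$ with $k>0$. As $\beta\to1$, the optimal loss tends to about $0.72\%$ if $k>2$, stays bounded away from zero if $k=2$, and vanishes if $k<2$.

**Impact of the Service Cost**: For $L=3$ and $\beta=0.8$, the computations in [1] show the optimal length increasing with $c$. Under Proposition 5 the direction is reversed. The ratio $\Lambda_\uparrow(p)/\Lambda_\downarrow(q)$ decreases in $c$ because $p+q<1$, so a larger cost favors the shorter of the two candidate lengths.

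## VI. Conclusions

We characterized when norms with unit rewards and a fixed punishment length become efficient at a fixed error probability. For $\alpha=o((1-\beta)^2)$, $\varepsilon\le1/4$, and $c/b\le1-2\varepsilon$, we also found their limiting welfare and optimal punishment length. The lower bounds concern this family, with newcomers entering at the top, and do not cover randomized or more general update rules. We have not imposed whitewash-proofness or limited the number of reputations. When $1/\varepsilon$ is not an integer and $\alpha/(1-\beta)^2$ has a finite positive limit, the loss stays bounded away from zero, but its exact value remains open.

## Appendix A: Proof of Proposition 1

(i) Lemma 1(iv), with $\gamma=\delta$ and (if $\alpha>0$) with $\gamma=s$, gives $(1-\delta)V(L)=U+o(1)$ and $\eta(L)\ge p_{M_0}-o(1)$. If $L$ is idle, then $\ell\ge\eta(L)$. Otherwise, (3), (5), and $x(L)\le\ell/\eta(L)$ give

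$$\varepsilon C\le v(L)-U+o(1)\le \frac{c\,\ell}{\eta(L)}+(b-c)\ell+o(1).$$

Thus $\ell\ge\Lambda_\uparrow(\eta(L))-o(1)$.

For (ii) and (iii), we divide the population according to whether it has visited $0$. In (iii), take $M_0$ to be the least integer above $1/\lambda$. If $\alpha>0$, the strong Markov property and (1) give $\eta=\nu+m\eta^0$, where

$$\nu(\theta)=\sum_t\alpha s^t\Pr\nolimits_L(X_t=\theta,\ t<T_0),\qquad m=E_Ls^{T_0},\qquad \eta^0=\sum_t\alpha s^tP^t(0,\cdot).$$

If $\alpha=0$, put $\nu=0$, $m=1$, and $\eta^0=\pi$. Let $\iota$ be the $\nu$-mass of the idle reputations.

*Step 1: Agents who have visited 0.* Put $q'=\eta^0(0)$ and $\phi=\max\{\eta^0\cdot x,\ q'y(0)\}$. By Lemma 1, $q'\ge q_{M_0}-o(1)$ and

$$(1-\delta)V(0)=\eta^0\cdot v+o(1)\le b-c+c\,\eta^0\cdot x-bq'y(0)+o(1).$$

If $0$ is idle, then $\phi\ge q'$. Otherwise, (3), (5), and $v(0)\ge b-c-by(0)$ give

$$(1-\varepsilon)C-o(1)\le c\,\eta^0\cdot x+b(1-q')y(0)\le\phi\,\frac{b-(b-c)q'}{q'}.$$

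In both cases,

$$\phi\ge\min\{\Lambda_\downarrow(q_{M_0}),q_{M_0}\}-o(1). \tag{11}$$

Counting declined requests by server gives $\ell\ge m\,\eta^0\cdot x+\iota$. Counting requests of $0$-clients, and then requests of other clients to idle servers, gives $\ell\ge mq'y(0)+(1-\eta(0))\iota$. Holding reputation $0$ requires the latest report to be bad, so $\eta(0)\le\varepsilon$. Therefore

$$\ell\ge m\phi+(1-\varepsilon)\iota. \tag{12}$$

This settles the terms of the sequence with $\alpha=0$, so assume $\alpha>0$ from now on.

*Step 2: Agents far from both boundaries.* For an integer $T\ge2$, let $I=\{TM,\dots,L-T\}$, which may be empty. Let $J_t\sim\mathrm{Bin}(t,\varepsilon)$ count bad reports. From $\theta\in I$, no update is truncated within $T$ steps, so

$$E_\theta\Delta(X_{T-1})=\sum_j\Pr(J_{T-1}=j)\big[V(\theta+T-jn)-V(\theta+T-(j+1)n)\big].$$

The binomial mass function is unimodal. It is therefore a nonnegative combination of indicators of intervals, with total weight $\max_j\Pr(J_{T-1}=j)=O(T^{-1/2})$. On each interval the sum telescopes to at most $\max V-\min V\le(b+c)/(1-\beta)$.

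On the other hand, (3) gives $\delta\Delta\ge C(1-2\cdot\mathbf 1_{\rm idle})$. Hence $X_{T-1}$ is idle with probability at least $1/2-O(1/((1-\beta)\sqrt T))$. A path from $I$ avoids $0$ for $T-1$ steps, so

$$\iota\ge s^{T-1}\nu(I)\Big[\frac12-O\Big(\frac1{(1-\beta)\sqrt T}\Big)\Big]. \tag{13}$$

*Step 3: Proof of (ii).* Choose $T$ with $(1-\beta)^2T\to\infty$ and $\alpha T\to0$. By Lemma 1(iii), the expected time spent below $TM$ before $T_0$ is $O(T)$. For the chain started at $L$ and $t<T_0$,

$$L-X_t\ge(M_0+1)J_t-t. \tag{14}$$

The right side is a fixed random walk with positive drift. By Hoeffding's inequality, its expected time below $T$ is $O(T)$. Thus $\nu(I)\ge1-m-O(\alpha T)$, and (13) gives $\iota\ge(1-m)/2-o(1)$. Together with (11) and (12), this proves (ii).

*Step 4: Proof of (iii).* Suppose $\ell\to0$ on a subsequence. By (ii), we may assume that $\alpha/(1-\beta)^2$ has a finite positive limit. Take $T=\lceil B/\alpha\rceil$, with the constant $B$ so large that the bracket in (13) is eventually at least $1/4$. Since $s^T\to e^{-B}$, (11)–(13) imply $m\to0$ and $\nu(I)\to0$. Hence $\eta(I)\to0$.

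Fix an integer $k$ with $k((M_0+1)\varepsilon-1)\ge2$. If $L\le(k+2)TM$ infinitely often, then along those terms $E_LT_0=O(T)$. Jensen's inequality gives $m\ge s^{E_LT_0}$, which is bounded away from zero, a contradiction.

So eventually $L>(k+2)TM$, and then $X_t\ge TM$ for all $t\le(k+1)T$. By (14) and Chebyshev's inequality, $X_t\le L-T$ with probability $1-o(1)$, uniformly for $kT\le t\le(k+1)T$. Hence $\eta(I)\ge(1-o(1))\,\alpha Ts^{(k+1)T}$, which is also bounded away from zero. This is a contradiction. ∎

## Appendix B: Proof of Proposition 2

We work with the limits of Lemma 2, so $\eta=\pi$. The terms $o(1)$ refer to $L\to\infty$ with all other choices fixed.

### (i) Zero drift

Here $\varepsilon\le1/3$. Choose $N\ge M$ with $\lambda(b-c)(N-M+1)>C$. Let $\sigma(\theta,\tilde\theta)=F$ exactly when $N\le\theta<L$ and $\tilde\theta\ge N$.

By Lemma 1(ii), $\ell\to0$. The payoff $v$ is zero below $N$, equals a constant $b-c+o(1)$ on $\{N,\dots,L-1\}$, and equals $b+o(1)$ at $L$. Thus condition (b) of Lemma 2 holds for large $L$. For $\theta<N$, (7) gives

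$$\Delta(\theta)\ge d(\theta)=\frac{U}{1-\varepsilon}\sum_{k\le\theta}u_k\ge\lambda U(\theta+1),$$

which yields (a). Finally, $\Delta(L)\to c/\varepsilon\ge C$ and $v(L)-v(L-1-M)\to c$, which yields (c). Hence $\Delta>C$ at non-idle reputations and $\Delta>0$ at idle ones.

### (ii) Upward drift

Write $p=p_M$. We have $n\ge4$, $n\varepsilon<1$, and $p<1/n\le1/4$. Put

$$r_0=\frac{\Lambda_\uparrow(p)}p=\frac{\varepsilon C}{c+(b-c)p}<\frac{\varepsilon}{1-2\varepsilon}<\frac12 .$$

The top reputation will decline a set of clients with mass slightly above $r_0$.

*Step 1: Choice of clients.* Fix $\tilde r$ slightly above $r_0$. Let $k_0\ge1$ be the largest integer with $p\sum_{k\ge k_0}u_k\ge\tilde r$. The excess over $\tilde r$ is less than $pu_{k_0}$.

The number $u_k$ is the total weight of the compositions of $k$ into parts at most $M$, where each part has weight $\lambda$. Concatenation gives $u_{k+j}\ge u_ku_j$. The generating function $1/(1-\lambda\sum_{j=1}^M\xi^j)$ equals $1/p$ at $\xi=1$ and is positive at $\xi=-1$. Hence $\sum_{j\ge0}u_{2j}>1/(2p)>2$, and so

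$$u_k\le\sum_{j\ge1}u_{k+2j}\quad\text{for every }k.$$

Consequently, greedy selection represents any number in $[0,u_{k_0}]$ as a subsum of $u_{k_0+2},u_{k_0+4},\dots$. Indeed, the displayed inequality ensures that the remainder never exceeds the sum of the terms not yet considered. (This is Kakeya's classical argument.)

Truncating such a subsum, we obtain a finite set $Z\subset\{k_0+2,k_0+4,\dots\}$ for which $S=\{k\ge k_0\}\setminus Z$ satisfies

$$r:=p\sum_{k\in S}u_k\in\Big(r_0,\frac\varepsilon{1-2\varepsilon}\Big),$$

with $r$ as close to $r_0$ as desired.

*Step 2: The strategy.* Everyone declines $0$-clients. The $L$-servers also decline clients $L-k$ with $k\in S$. All other requests are fulfilled. By Lemma 1(i), $\pi(0)\to0$ and $\ell\to pr$. Moreover,

$$\Delta(L)\to\frac{r(c+(b-c)p)}\varepsilon>C,\qquad f(0)\to\frac{b-(b-c)pr}{1-\varepsilon}>b\ge C,$$

where we used $pr<\varepsilon$. Uniformly for $0<k<L$,

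$$(1-\varepsilon)f(L-k)=p\,[\,b\mathbf 1_S(k)-(b-c)r\,]+o(1). \tag{15}$$

*Step 3: Incentives.* For large $L$, (15) shows that $f(1),\dots,f(M)>0$. Hence $\Delta(\theta)\ge d(0)=f(0)>C$ for $\theta\le M$.

For $M<\theta\le L-k_0$, summing (7) gives

$$\Delta(\theta)=\sum_{j=0}^Mf(\theta-j)+\lambda\sum_{j=1}^M\Delta(\theta-j).$$

Since $Z$ contains no consecutive integers, at least two of the $n$ numbers $L-\theta+j$, $0\le j\le M$, belong to $S$. Also $nr<2$. By (15), the first sum is at least $2pc/(1-\varepsilon)+o(1)$, which exceeds $pC$ for large $L$. Since $p+\lambda M=1$, induction gives $\Delta(\theta)>C$ for all $\theta\le L-k_0$.

Apply Lemma 2 with $N=L-k_0+1$. The payoff is largest at $L$, and the reputations $N,\dots,L-1$ have the largest payoff among the rest. So (a)–(c) hold, and $\Delta>C$ everywhere.

### (iii) Downward drift

Write $q=q_M$ and $a=\lambda z^M$. Here $M\ge4$. Inequality (10), which used only (2) and $M=\lceil1/\lambda\rceil$, gives $z^M>1/2$. By (2),

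$$q<q/z=\lambda(1-z^M)<\lambda/2<a. \tag{16}$$

Put $r_0=\Lambda_\downarrow(q)/q=(1-\varepsilon)C/(bz+cq)$. Then $r_0<z$, because $b\ge C$, (16), and $\varepsilon<1/4$ give

$$z(bz+cq)\ge C(1-q)(1-2\varepsilon q)\ge C\big(1-(1+2\varepsilon)q\big)>(1-\varepsilon)C.$$

The bottom reputation will be declined by a set of servers with mass slightly above $r_0$.

*Step 1: Choice of servers.* For $S\subset\{1,2,\dots\}$, define

$$R(\theta)=\sum_{k\ge1}qz^{k-1}\mathbf 1_S(\theta+k),\qquad r=zR(0)=\sum_{\theta\in S}qz^\theta.$$

The sequence $R$ is the unique bounded solution of $R(\theta-1)=q\mathbf 1_S(\theta)+zR(\theta)$. We construct $S$ so that $r>r_0$ is arbitrarily close to $r_0$, $S$ contains all integers above some $N\ge M$, and

$$R(\theta)\ge R(\theta')-q/z\quad\text{whenever }\theta\ge\theta'\ge0. \tag{17}$$

We use the standard lazy expansion in base $1/z$. Start from $R(0)=\tilde r/z$ with $\tilde r\in(r_0,z)$. Put $\theta$ in $S$ exactly when $R(\theta-1)>z$, and compute $R(\theta)$ from the recursion. If $\theta\notin S$, then $R$ increases and stays at most $1$. If $\theta\in S$, then $R(\theta)\in(1-q/z,1]$. Thus $R$ is bounded, $r=\tilde r$, and (17) holds.

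Now add to $S$ all integers above a large $N$. For $\theta\le N$ this adds the nondecreasing term $z^{N-\theta}(1-R(N))$ to $R(\theta)$, and it makes $R(\theta)=1$ for $\theta\ge N$. So (17) is preserved, and $r$ increases by at most $z^N$.

*Step 2: The strategy.* Reputation $L$ is idle, and servers in $S$ decline $0$-clients. All other requests are fulfilled. By Lemma 1(iii), $\pi(L)\to0$, $\ell\to qr$, and

$$\Delta(L)\to\frac{c+(b-c)qr}{\varepsilon}>C.$$

The payoff is largest at $L$, and the reputations in $S$ have the largest payoff among the rest. Hence (b) and (c) of Lemma 2 hold. It remains to prove $\Delta(\theta)>C$ for the finitely many $\theta<N$.

By (7), it suffices to do this for the pointwise limits as $L\to\infty$. These are determined by

$$(1-\varepsilon)f(0)=r(bz+cq),\qquad (1-\varepsilon)f(\theta)=-(b-c)qr-cq\mathbf 1_S(\theta)\quad(\theta\ge1).$$

*Step 3: Incentives.* For $\theta\ge0$, let $h(\theta)=z[(b-c)r+cR(\theta)]/(1-\varepsilon)$. Direct substitution gives $f(\theta)=h(\theta)-h(\theta-1)/z$ for all $\theta\ge0$. In particular, $Y:=h(0)=f(0)>C$. Since $c/(1-\varepsilon)<Y$, (17) gives

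$$h(\theta)\ge h(\theta')-qY\quad(\theta\ge\theta'\ge0),\qquad\text{and hence}\quad h(\theta)\ge(1-q)Y. \tag{18}$$

Let $\rho_j=\lambda\sum_{i=1}^{M-j}z^i$ for $0\le j\le M$, and $\rho(\xi)=\sum_j\rho_j\xi^j$. Then $\rho_0=1$, $\rho_M=0$, and

$$1-\lambda(\xi+\dots+\xi^M)=(1-\xi/z)\rho(\xi).$$

As formal power series, (7) therefore yields $\rho(\xi)\Delta(\xi)=(1+\xi+\dots+\xi^M)h(\xi)$. Multiplying by $1-(1-a)\xi$ and comparing coefficients, we obtain

$$\Delta(\theta)=\sum_{j=1}^Me_j\Delta(\theta-j)+h(\theta)-h(\theta-n)+a\sum_{j=1}^nh(\theta-j), \tag{19}$$

where $e_j=(1-a)\rho_{j-1}-\rho_j$. Since $\rho_{j-1}-\rho_j\ge a$, we have $e_j\ge0$ and $\rho_j\le1-ja$. Thus

$$\sum_je_j=1-a\rho(1)\ge1-aM+a^2M(M-1)/2.$$

We prove $\Delta(\theta)\ge Y$ by induction, starting from $\Delta(0)=Y$. For $1\le\theta\le M$, (16), (18), and (19) give $\Delta(\theta)\ge h(\theta)+ah(0)\ge(1-q+a)Y\ge Y$. For $\theta>M$, they give

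$$\frac{\Delta(\theta)}Y\ge\sum_je_j-q+na(1-q)\ge1+(a-q)+a\Big(\frac{M(M-1)}2a-nq\Big)\ge1 .$$

The last step uses $a>q$ and $M(M-1)/2\ge n$ for $M\ge4$. ∎

## Appendix C: Proof of Proposition 3

Put

$$H=\frac1{1-\delta},\qquad \zeta=(\alpha H^2)^{-1/3},\qquad w=\zeta H.$$

Since $\alpha\le1-\delta\le\alpha+(1-\beta)$, the hypothesis gives $\zeta\to0$. Also $\alpha\le\zeta^3$, $1/(\alpha w^2)=\zeta$, and $w^2/H\ge\alpha w^2\to\infty$. All claims below hold sufficiently far along the sequence. Choose an even $n\ge2H+2$ with $s^{n/2}\le\alpha$, set $M=n-1$, and then take $L\ge n^2$ sufficiently large.

*Step 1: The strategy.* Write each reputation uniquely as $\theta=L-jn+t$ with $j\ge1$ and $1\le t\le n$. Its *score* is $\psi(\theta)=j-\varepsilon t$. Call $\theta$ *active* if $t\le n/2$ and $|\psi(\theta)|\le w$, and *excluded* if $\psi(\theta)>w$.

Order the active reputations by increasing score, breaking ties arbitrarily. Let $G(\theta)$ be the $\eta$-mass of the active reputations strictly before $\theta$. With $B=2+108C/b$, let $\sigma(\theta,\tilde\theta)=F$ exactly when

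$$\theta\text{ is active},\qquad\tilde\theta\text{ is not excluded},\qquad G(\theta)\ge g(\tilde\theta):=\frac BH\max\{\psi(\tilde\theta)+w,\,0\}.$$

This definition is not circular, because $\eta$ does not depend on $\sigma$.

*Step 2: The loss.* Agents with no bad report have mass at most $\alpha/\varepsilon$. They hold reputation $L$, which is not active. Agents whose first bad report occurred $t\ge1$ periods ago have mass at most $\alpha s^t$, so those with $t>n/2$ have total mass at most $\alpha$.

For $t\le n/2$, such an agent has coordinates $(1+J_{t-1},t)$, where $J_{t-1}\sim\mathrm{Bin}(t-1,\varepsilon)$. Its score satisfies $E\psi^2\le t$. It follows that each active reputation has mass at most $2\alpha$. By Chebyshev's inequality, the total active mass is

$$A\ge1-\frac\alpha\varepsilon-\alpha-\sum_t\frac{\alpha s^t\,t}{w^2}=1-O(\zeta).$$

A non-excluded client $\theta$ has $g(\theta)\le2B\zeta<A$, and is therefore served with probability

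$$1-y(\theta)\in[A-g(\theta)-2\alpha,\ A-g(\theta)]. \tag{20}$$

Hence $\ell=O(\zeta)$. Since $b>c$, we also have $v\ge0$ everywhere, with $v=0$ on excluded reputations. Finally, $\psi(L)=1-\varepsilon n<-w$, so $v(L)=bA=\max v$.

*Step 3: Monotonicity.* We claim that $v(\theta+n)\ge v(\theta)$ for $0\le\theta\le L-n$. This is clear if $\theta$ is excluded. Otherwise, $\theta+n$ has the same coordinate $t$ and a score lower by one, so it receives at least as much service. It also provides no more service: either it is not active, or both reputations are active and $G(\theta+n)\le G(\theta)$.

If both scores lie in $[-w,w]$, then (20) and $\alpha\le1/H$ give the stronger bound

$$v(\theta+n)-v(\theta)\ge\frac{b(B-2)}H=\frac{108C}H. \tag{21}$$

*Step 4: Incentives at all reputations.* Every reputation below $L-n(\varepsilon n+w)$ is excluded, and the chain rises by at most one per period. Thus $V(0)\le C$ for large $L$. Since $V\ge0$, we get $\Delta(\theta)\ge-C$ for $\theta<M$. By (5) and $v(L)=\max v$, we also have $\Delta(L)\ge0$.

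Apply (6) with $N=M$. Its summands are nonnegative by Step 3, so $\Delta\ge-C$ everywhere. This proves the constraints at idle reputations, which include all reputations that are not active.

*Step 5: Incentives at active reputations.* Start the chain from an active $\theta$ with coordinates $(j,t)$. For $i\le H$ we have $t+i\le n-1$. If $L$ is large, it follows that $i<\tau$ and that $X_i$ has coordinates $(j+J_i,t+i)$. Thus

$$\psi(X_i)=\psi(\theta)+J_i-\varepsilon i.$$

We have $|\psi(\theta)|\le w$, $H\to\infty$, and $w/\sqrt H\to\infty$. By the central limit theorem, the score moves in a prescribed direction by an amount between $1$ and $w-1$ with probability tending to $1/2$, uniformly for $H/2\le i\le H$. Taking the direction toward zero shows that $|\psi(X_i)|\le w-1$ with probability at least $1/4$. On this event, (21) applies to the pair $X_i-M$, $X_i+1$.

There are at least $H/3$ such integers $i$, and each has $\delta^i\ge\delta^H\ge1/3$. By (6),

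$$\Delta(\theta)\ge\frac H3\cdot\frac13\cdot\frac14\cdot\frac{108C}H-C=2C.$$

Since $\delta\ge1/2$, the norm is sustainable. ∎
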